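\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newenvironment{proofof}[1]{\noindent{\bf Proof of {#1}:~~}}{\hfill\(\square\)\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fr}{\mathrm{Fr}}

\title{A square-root law for generic fair representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair representation is meant to be built once and then handed to untrusted agents, for tasks its designer has not seen. Lechner, Ben-David, Agarwal and Ananthakrishnan showed that this cannot be done without loss, and asked what can be guaranteed as a function of how similar the tasks are.

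We determine the worst-case answer up to constant factors. Demographic Parity and Equalized Odds impose linear constraints on a classifier, and the relevant parameter is the dimension $r$ of the space that these constraints span. For every family of such constraints, exact or approximate, we construct one randomized representation with two properties. Every classifier built on it satisfies all the constraints. Every classifier on the raw data that satisfies them can be simulated from it, keeping an $\Omega(1/\sqrt r)$ fraction of its advantage over a coin toss on all tasks at once. The bound does not depend on the domain or on the number of tasks.

We also prove a matching impossibility result. It holds even for tasks that share a marginal, have equal success rates, and have perfect classifiers that are fair for all of the tasks. When unfairness $\eta$ is tolerated, the fraction that can be guaranteed is $\Theta(\eta+1/\sqrt r)$.
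\end{abstract}

\section{Introduction}

The party that collects data about people is often not the party that makes decisions about them. A credit bureau serves many lenders, and a testing agency serves many universities. Zemel et al.~\cite{zemel} proposed that the collector take responsibility for fairness, by releasing the data in a form from which only fair decisions can be made. The proposal is attractive because a single release would serve every later use.

Lechner et al.~\cite{lechner} showed that the strongest reading of this proposal fails. A non-constant deterministic representation cannot guarantee Demographic Parity (DP) under all marginal distributions. For two different tasks on a common marginal, no representation can guarantee Equalized Odds (EO) and allow perfect accuracy for both, unless each task has equal success rates in the two groups. They closed by asking for quantitative trade-offs, expressed through a suitable measure of similarity between the tasks.

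These results leave open whether generic fair representations are useless or merely lossy. Suppose a regulator lists the populations and outcomes for which fairness must hold, and suppose that accurate classifiers satisfying the whole list exist. The difficulty is that fair classifiers do not compose: two decisions that are each independent of group membership may jointly reveal it. A representation must support every fair decision separately, while making every combination of them harmless.

We show that this is always possible, and that the worst-case price is the square root of the number of linearly independent fairness constraints.

\subsection{What should a \textit{generic} representation preserve?}

We require protection against one kind of agent and usefulness for another.
\begin{description}
\item[Against a malicious agent,] every classifier based on the representation must satisfy all the listed constraints. This is adversarial fairness in the sense of~\cite{lechner}.
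\item[For an accuracy-driven agent,] the representation should compete with the best classifier on the raw data that satisfies the same constraints. No adversarially fair representation can exceed this benchmark, since a classifier on the representation is also a randomized classifier on the raw data.
\end{description}
The designer knows the constraints. The designer does not know the distribution, labels or loss by which an agent will measure accuracy.

\subsection{Our results}

Call the dimension of the span of the constraints their \emph{rank}. A family of $k$ tasks has rank at most $k$ for DP and at most $2k$ for EO. An infinite family of related tasks can also have small rank.

\begin{enumerate}
\item \emph{Generic fair representations exist} (Theorem~\ref{thm:main}). For any constraints of rank $r$, with any tolerances, there is an adversarially fair representation with the following property. For every fair classifier $h$, some classifier on the representation behaves, on every individual, like the rule that follows $h$ with probability $1/(400\sqrt r)$ and tosses a coin otherwise. The representation is a list of $O(r)$ records, each with a noise vector. At most one entry is copied from the input, and the others are adaptively chosen decoys.

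\item \emph{The square root cannot be improved} (Theorem~\ref{thm:lower}). There are $k$ tasks on one marginal, each with a perfect classifier that is EO fair for all $k$ tasks, such that every representation with unfairness at most $\eta$ has advantage $O(\eta+1/\sqrt k)$ on one of these tasks. The tasks have equal success rates, which is the case left out of the two-task theorem of~\cite{lechner}. The same bound holds for DP with $k$ marginals. The optimal guarantee is therefore $\Theta(\eta+1/\sqrt r)$ for both notions (Corollary~\ref{cor:law}).

\item \emph{Consequences for individual tasks} (Section~\ref{sec:cons}). Under exact fairness, the advantage available on any given task is, within a factor $O(\sqrt r)$, the distance from that task to the span of the constraints. For finitely many atomless tasks, the representation can be made deterministic.
\end{enumerate}
We have not tried to optimize the constants.

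\medskip
\noindent{\bf Paper road map:} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} sets up the model. Section~\ref{sec:main} constructs the representation, and Section~\ref{sec:lower} proves that its guarantee is optimal. Section~\ref{sec:cons} treats individual tasks and Section~\ref{sec:conc} concludes. Two auxiliary lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

Following~\cite{zemel}, many papers learn representations intended to transfer between tasks, for example~\cite{madras,creager}. Shen et al.~\cite{shen} prove approximate fairness guarantees for unknown tasks, provided that the representation is discriminative for them. McNamara et al.~\cite{mcnamara} call the loss caused by enforcing fairness in the representation the \emph{cost of mistrust}. The closest positive result is that of Agarwal and Deshpande~\cite{agarwaldeshpande}: for one known task, a randomized fair representation can match the optimal fair classifier. We use the same benchmark, but ask one representation to compete with it on all tasks.

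The impossibility results of~\cite{lechner} were developed further by Lechner and Ben-David~\cite{lechner2}. Zhao and Gordon~\cite{zhao} bound the accuracy of DP fair representations, and Smola and Smola~\cite{smola} bound the signal in representations that approximately satisfy both DP and EO. Those two bounds are driven by unequal base rates and already apply to a single classifier. In our lower bound every task has a perfect classifier that meets all the constraints, so the entire loss comes from sharing a representation.

Similar questions arise in privacy. Strack and Yang~\cite{strack} characterize the signals that are independent of a protected attribute, by identifying them with couplings of the conditional distributions. The independent coupling releases the true record together with a fresh record from each other group. That coupling is the starting point of our construction, but it has no direct analogue when the distributions being compared overlap, as they do for several tasks. Stadler et al.~\cite{stadler} study representations that must hide everything except one label. Zhang~\cite{zhang} determines the price of serving unknown decision problems under local differential privacy; that price grows with the number of states.

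Mathematically, Theorem~\ref{thm:main} bounds the noise needed to make a family of two-outcome measurements jointly measurable. Bluhm et al.~\cite{bluhm} give general bounds for this problem in terms of the number of measurements and the dimension of the space containing them. Here both may be infinite, and only the \emph{codimension} is finite. Our rate resembles the classical fact that a subspace of codimension $r$ admits a projection of norm $O(\sqrt r)$~\cite{kadec,garling}. Such a projection need not preserve positivity, so it does not define a representation.

The proof uses several known tools. We use Lewis' change of density~\cite{lewis,cohenpeng}, a log-determinant potential of the kind common in online learning~\cite{abbasi}, and the bounded complex products of Salem and Zygmund~\cite{salem}, in the martingale form of McLeish~\cite{mcleish}. Random reweighting that preserves linear constraints also underlies balanced sampling~\cite{deville}. The lower bound uses a random Euclidean subspace of $\ell_1$, as in~\cite{flm,kashin}.

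\section{Formal Setup}\label{sec:setup}

The domain $X$ is a measurable space partitioned into groups $A$ and $D$, and all functions are measurable. A \emph{task} is a distribution $P$ over $X\times\{0,1\}$. A \emph{classifier} is a function $h:X\to[0,1]$, where $h(x)$ is the probability of predicting $1$. We write $\nu(h)=\int h\,d\nu$.

The \emph{advantage} $\Adv_P(h)$ is one minus twice the probability that $h$ errs. It equals $1$ for a perfect classifier and $0$ for a coin toss. With the signed measure $\sigma_P(E)=P(E\times\{1\})-P(E\times\{0\})$, we have
\[
\Adv_P(h)=\sigma_P(2h-1).
\]
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\Fr}$ for the Frobenius norm.

\subsection{Group fairness as linear constraints}

\begin{defn}[Specification and rank]
A \emph{fairness specification} is a family of pairs $(\nu,\eta)$, where $\nu$ is a finite signed measure on $X$ with $\nu(X)=0$, and $\eta\in[0,\infty)$. A classifier $h$ is \emph{fair} if $|\nu(h)|\le\eta$ for every pair. The \emph{rank} is the dimension of the linear span $W$ of the measures $\nu$. The specification is \emph{exact} if every $\eta$ is zero.
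\end{defn}

For a task $P$, let $P_G$ be the law of $x$ given group $G$, and let $P_{G,l}$ be its law given group $G$ and label $l$. Whenever we use these laws, the conditioning events are assumed to have positive probability. We measure unfairness as in~\cite{lechner}.
\begin{description}
\item[Demographic Parity.] The unfairness of $h$ is $|P_A(h)-P_D(h)|$. Bounding it by $\eta$ is the constraint $(P_A-P_D,\eta)$.
\item[Equalized Odds~\cite{hardt}.] Put $\Delta_l=P_{A,l}-P_{D,l}$. The unfairness of $h$ is $\frac12|\Delta_1(h)|+\frac12|\Delta_0(h)|$. Bounding it by $\eta$ is equivalent to the two constraints $(\frac12(\Delta_1\pm\Delta_0),\eta)$.
\end{description}
A family of tasks gives the union of their constraints. For example, suppose that in every task the distributions being compared are mixtures of the same $m$ subpopulations, in arbitrary proportions. Then the rank is at most $m-1$, however many tasks there are. Constraints involving many groups, or overlapping groups, also have this linear form; see~\cite{reductions}.

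\subsection{Fair and generic representations}

A \emph{representation} $F$ is a Markov kernel from $X$ to a measurable space $Z$. Its randomness is independent of the label, given the instance. A classifier $g:Z\to[0,1]$ induces the classifier
\[
(Fg)(x)=\ex_{z\sim F(x)}\,g(z)
\]
on $X$. We put $\Adv_P(F)=\sup_g\Adv_P(Fg)$.

\begin{defn}[Adversarial fairness]
A representation $F$ is \emph{adversarially fair} for a specification if $Fg$ is fair for every $g:Z\to[0,1]$.
\end{defn}

\begin{defn}[$\gamma$-generic representation]
Let $\gamma\in[0,1]$. A representation $F$ is \emph{$\gamma$-generic} for a specification if, for every fair classifier $h$, there is a $g:Z\to[0,1]$ such that
\[
(Fg)(x)=\gamma\,h(x)+\frac{1-\gamma}{2}\qquad\text{for every }x\in X.
\]
\end{defn}

This identity holds pointwise, so $\Adv_P(Fg)=\gamma\Adv_P(h)$ for every task $P$, including tasks unrelated to the specification. Likewise, under any cost-sensitive loss, $Fg$ achieves a $\gamma$ fraction of the improvement of $h$ over a coin toss.

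\section{How much can a fair representation preserve?}\label{sec:main}

\begin{thm}\label{thm:main}
For every fairness specification of finite rank $r\ge1$, there is a representation that is adversarially fair and $\frac{1}{400\sqrt r}$-generic.
\end{thm}

The representation writes a list of $n=O(r)$ records. It starts with decoys, may insert the true record at a random time, and tilts the later decoys so that they cancel the true record's contribution to the constraints. A fair classifier has the same mean under the tilted and untilted distributions. Its centered values along the list therefore form a martingale difference sequence, apart from a bias at the true record. A bounded test can detect one biased term among $n$ with advantage of order $1/\sqrt n$.

The main obstacle is that the tilted distributions must remain nonnegative. We ensure this by changing coordinates after every entry, and a potential argument shows that $O(r)$ entries still suffice.

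For approximate constraints, each entry also carries a noise vector $\zeta$. On a first reading one may assume that the specification is exact, in which case $S$, $\zeta$ and $\varphi$ below can all be taken to be zero.

\subsection{Coordinates for the constraints}

Fix a basis $\nu_1,\dots,\nu_r$ of $W$, scaled so that $\mu=\sum_i|\nu_i|$ is a probability measure. Let $w:X\to\R^r$ have coordinates $w_i=d\nu_i/d\mu$. After changing $w$ on a null set, we have $\sum_i|w_i(x)|=1$ for every $x$. Note that $\mu(w)=0$.

Each $\nu\in W$ has a coefficient vector $c_\nu$ with $\nu(h)=\ip{c_\nu}{\mu(hw)}$. Thus $h$ is fair exactly when $\mu(hw)$ lies in
\[
K=\{v\in\R^r:\ |\ip{c_\nu}{v}|\le\eta\text{ for every pair }(\nu,\eta)\}.
\]
This set is convex and symmetric. It is compact because the vectors $c_\nu$ of the specification span $\R^r$. By John's theorem~\cite{john}, applied in the span of $K$, there is a positive semidefinite matrix $S$ with
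$K\subseteq\{S^{1/2}v:|v|\le1\}\subseteq\sqrt r\,K$.
The two inclusions give
\begin{align}
\ip{\theta}{\mu(hw)}^2&\le\theta^\top S\theta&&\text{for every fair $h$ and every $\theta\in\R^r$},\label{eq:john1}\\
c_\nu^\top Sc_\nu&\le r\eta^2&&\text{for every pair $(\nu,\eta)$}.\label{eq:john2}
\end{align}

Call a finite positive measure $q$ on $X$ \emph{spanning} if $q(|\ip{\theta}{w}|)>0$ for every $\theta\neq0$. The measure $\mu$ is spanning because the $\nu_i$ are linearly independent. For spanning $q$, define the potential
\[
\Phi(q)=\inf_{C\text{ invertible}}\big\{q(|Cw|)-\log|\det C|\big\}.
\]
Part 1 of the next lemma is Lewis' change of density~\cite{lewis}; we include the short proof.

\begin{lem}\label{lem:lewis}
Let $q$ be spanning. The infimum defining $\Phi(q)$ is attained at a unique positive definite matrix $B$. Put $\ell=|Bw|$, $u=Bw/\ell$ and $\tau=\ell q$. Then:
\begin{enumerate}
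\item $\tau(uu^\top)=I$. In particular $q(\ell)=r$.
\item For every $d\in\R^r$, we have $\|\tau(\ip{u}{d}uu^\top)\|_{\Fr}\le|d|$.
\item For every spanning $q'$,
\[
\log\det q'(\ell\,uu^\top)\ \le\ \Phi(q')-\Phi(q)\ \le\ r\log\frac{q'(\ell)}{r}.
\]
\end{enumerate}
\end{lem}

\begin{proofof}{Lemma~\ref{lem:lewis}}
The objective is unchanged when $C$ is multiplied on the left by an orthogonal matrix, so it suffices to minimize over positive definite matrices. There it is strictly convex. Since $C\mapsto q(|Cw|)$ is a norm, the objective tends to infinity when $C$ becomes unbounded or approaches a singular matrix. This gives existence and uniqueness.

Differentiating along $(I+\epsilon H)B$ at $\epsilon=0$ gives $\tau(\ip{u}{Hu})=\tr H$ for every matrix $H$, which is part 1. Part 2 follows from
\[
\tau\big(\ip ud\ip{u}{Hu}\big)\le\tau(\ip ud^2)^{1/2}\,\tau(|Hu|^2)^{1/2}=|d|\,\|H\|_{\Fr}.
\]

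For part 3, note that $\Phi(q)=r-\log\det B$. Testing $\Phi(q')$ with the matrix $rB/q'(\ell)$ gives the upper bound. For the lower bound, put $M=q'(\ell\,uu^\top)$, which is positive definite. Up to an orthogonal factor on the left, every invertible matrix has the form $CB$ with $C$ positive definite. Since $|CBw|=\ell\,|Cu|\ge\ell\,\ip{u}{Cu}$,
\[
q'(|CBw|)-\log\det(CB)\ \ge\ \tr(CM)-\log\det C-\log\det B\ \ge\ r+\log\det M-\log\det B.
\]
The last step applies $\lambda-\log\lambda\ge1$ to the eigenvalues of $M^{1/2}CM^{1/2}$.
\end{proofof}

Given $q$, define $L=\mu(\ell)$ and the \emph{decoy distribution} $p=\ell\mu/L$. For every classifier $h$,
\begin{equation}\label{eq:decoy}
p(hu)=\frac{B\,\mu(hw)}{L},\qquad\text{and in particular}\qquad p(u)=0.
\end{equation}
If the specification is exact and $h$ is fair, then $p(hu)=0$. In general we cancel this vector using a small amount of noise.

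\begin{lem}\label{lem:noise}
For each spanning $q$, there is a symmetric, finitely supported distribution $\pi$ on the unit ball of $\R^r$ such that, for $\zeta\sim\pi$:
\begin{enumerate}
\item $\ex\,\zeta\zeta^\top\preceq BSB/L^2$.
\item For every fair $h$ there is a function $\varphi:\R^r\to[-2,2]$ with $\ex\,\varphi(\zeta)=0$ and $\ex[\varphi(\zeta)\zeta]=p(hu)$.
\end{enumerate}
\end{lem}

The proof is in the appendix. Note that $\pi$ does not depend on $h$.

\subsection{The representation}

Let $n=100r$. An element of $Z$ is a list $z=((x_1,\zeta_1),\dots,(x_n,\zeta_n))$, where $x_j\in X$ and $\zeta_j$ lies in the unit ball of $\R^r$. From a list we compute measures $q_j$ and times $T_j$, starting from $q_0=\mu$ and $T_0=0$.

At step $j$, let $B_j,\ell_j,u_j,\tau_j,L_j,p_j,\pi_j$ be the objects associated above with $q_{j-1}$. Set
\begin{equation}\label{eq:step}
a_j=\min\Big\{\frac1{18L_j},\ \frac1r,\ 1-T_{j-1}\Big\},\qquad s_j=a_jL_j,\qquad T_j=T_{j-1}+a_j.
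\end{equation}
All of these depend only on the first $j-1$ entries. Using entry $j$, set
\begin{equation}\label{eq:update}
d_j=u_j(x_j)+\zeta_j,\qquad \psi_j(y)=1-s_j\ip{u_j(y)}{d_j},\qquad
q_j=\psi_j\,q_{j-1}+\frac{s_j}{\ell_j(x_j)}\,\delta_{x_j}.
\end{equation}
Since $s_j\le1/18$ and $|d_j|\le2$, the function $\psi_j$ takes values in $[8/9,10/9]$. Hence $q_j$ is again a spanning measure.

The \emph{reference process} draws entry $j$ from $p_j\otimes\pi_j$, for $j=1,\dots,n$. In the rest of this section, $\ex$ and $\Pr$ refer to this process. By~\eqref{eq:decoy} and the symmetry of $\pi_j$, the vector $d_j$ has conditional mean zero given the earlier entries. So for each fixed $y$, the factor $\psi_j(y)$, viewed as a function of $(x_j,\zeta_j)$, is a probability density with respect to $p_j\otimes\pi_j$.

\begin{defn}[The representation $F$]
On input $y\in X$, draw $U$ uniformly from $(-1,1]$. For $j=1,\dots,n$, generate entry $j$ as follows.
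\begin{description}
\item[\emph{Plain decoy.}] If $T_j<U$, draw $(x_j,\zeta_j)$ from $p_j\otimes\pi_j$.
\item[\emph{Insertion.}] If $T_{j-1}<U\le T_j$, set $x_j=y$ and draw $\zeta_j$ from $\pi_j$.
\item[\emph{Tilted decoy.}] If $U\le T_{j-1}$, draw $(x_j,\zeta_j)$ with density $\psi_j(y)$ relative to $p_j\otimes\pi_j$.
\end{description}
Output the list, and discard $U$.
\end{defn}

Write $\ex_y$ for expectation over this procedure. We may implement it by running the reference process independently of $U$, and copying its entries for as long as $T_j<U$. It follows that, for every bounded function $G$ of the first $j-1$ entries,
\begin{equation}\label{eq:insert}
\ex_y\big[G\cdot\one\{T_{j-1}<U\le T_j\}\big]=\tfrac12\,\ex[a_jG].
\end{equation}

\subsection{Why is every classifier fair?}

\begin{lem}\label{lem:fair}
The representation $F$ is adversarially fair.
\end{lem}

\begin{proofof}{Lemma~\ref{lem:fair}}
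Let $Q=q_n+(1-T_n)\mu$. We first show that $Q$ is an unnormalized posterior for the input: for all bounded $f$ on $X$ and $g$ on $Z$,
\begin{equation}\label{eq:bayes}
\mu(f\cdot Fg)=\tfrac12\,\ex[g\,Q(f)].
\end{equation}
Unrolling~\eqref{eq:update} gives
\begin{equation}\label{eq:unroll}
Q(f)=\mu\Big(f\prod_{m=1}^n\psi_m\Big)
+\sum_{j=1}^n\frac{s_j}{\ell_j(x_j)}\,f(x_j)\prod_{m>j}\psi_m(x_j)
+(1-T_n)\,\mu(f).
\end{equation}
Split $\mu(f\cdot Fg)=\int f(y)\,\ex_y[g]\,\mu(dy)$ according to the position of $U$.
\begin{itemize}
\item The event $U\le0$ has probability $1/2$. On it, the list has density $\prod_m\psi_m(y)$ relative to the reference process. This accounts for the first term of~\eqref{eq:unroll}.
\item On the event of insertion at step $j$, the first $j-1$ entries have the reference law weighted by $a_j/2$, by~\eqref{eq:insert}. Next, $x_j=y$, and $a_j\,\mu(dy)=\frac{s_j}{\ell_j(y)}\,p_j(dy)$. So integrating over $y$ amounts to drawing $x_j$ from $p_j$ and replacing the weight $a_j$ by $s_j/\ell_j(x_j)$. The later entries have density $\prod_{m>j}\psi_m(x_j)$. This accounts for the $j$th summand.
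\item On the event $U>T_n$, the list has the reference law weighted by $(1-T_n)/2$, whatever $y$ is. This accounts for the last term.
\end{itemize}
This proves~\eqref{eq:bayes}.

Next we compute $Q(w)$. Using $B_jw=\ell_ju_j$ and part 1 of Lemma~\ref{lem:lewis},
\[
B_j\big(q_j(w)-q_{j-1}(w)\big)=-s_j\,\tau_j(u_ju_j^\top)\,d_j+s_ju_j(x_j)=-s_j\zeta_j.
\]
As $\mu(w)=0$, we get $Q(w)=-\sum_js_jB_j^{-1}\zeta_j$.

Fix a pair $(\nu,\eta)$ of the specification. The terms $\ip{c_\nu}{s_jB_j^{-1}\zeta_j}$ are martingale differences. By part 1 of Lemma~\ref{lem:noise}, their conditional variances are at most $a_j^2\,c_\nu^\top Sc_\nu$. Also $\sum_ja_j^2\le1/r$, because $a_j\le1/r$ and $\sum_ja_j\le1$. With~\eqref{eq:john2}, this gives $\ex\ip{c_\nu}{Q(w)}^2\le\eta^2$. Now~\eqref{eq:bayes}, with $f=\ip{c_\nu}{w}$, shows that every $g:Z\to[0,1]$ satisfies
\[
|\nu(Fg)|=\tfrac12\,\big|\ex[g\,\ip{c_\nu}{Q(w)}]\big|\le\eta/2.
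\]
Hence $Fg$ is fair.
\end{proofof}

\subsection{Why does every fair classifier survive?}

The input is inserted with probability $\frac12\ex T_n$. The steps $a_j$ can be very small when $q_{j-1}$ is badly conditioned, so we must show that $T_n$ usually reaches $1$.

\begin{lem}\label{lem:time}
$\Pr[T_n<1]\le0.26$.
\end{lem}

\begin{proofof}{Lemma~\ref{lem:time}}
By~\eqref{eq:update}, we have $q_j(\ell_j\,u_ju_j^\top)=I+s_jH_j$, where
\[
H_j=u_j(x_j)u_j(x_j)^\top-\tau_j\big(\ip{u_j}{d_j}u_ju_j^\top\big).
\]
Part 2 of Lemma~\ref{lem:lewis} gives $\|H_j\|_{\Fr}\le3$. So the eigenvalues of $s_jH_j$ lie in $[-1/6,1/6]$, where $\log(1+\lambda)\ge\lambda-\lambda^2$. By part 3,
\[
\Phi(q_j)-\Phi(q_{j-1})\ \ge\ \log\det(I+s_jH_j)\ \ge\ s_j\tr H_j-9s_j^2.
\]
These increments are bounded random variables, by the two inequalities of part 3. The trace $\tr H_j=1-\ip{\tau_j(u_j)}{d_j}$ has conditional mean $1$. Since $s_j\le1/18$, summing over $j$ gives
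\begin{equation}\label{eq:gain}
\ex\,\Phi(q_n)-\Phi(\mu)\ \ge\ \tfrac12\,\ex\sum_js_j.
\end{equation}

On the other hand, the conditional mean of the measure $q_j$ is $q_{j-1}+a_j\mu$. The function $\ell_1$ is not random and $\mu(\ell_1)=r$, so $\ex\,q_n(\ell_1)=r(1+\ex T_n)\le2r$. The upper bound in part 3, together with Jensen's inequality, gives $\ex\,\Phi(q_n)-\Phi(\mu)\le r\log2$. Combining this with~\eqref{eq:gain},
\[
\ex\sum_js_j\le2r\log2.
\]

Suppose $T_n<1$. Then the minimum in~\eqref{eq:step} is never attained by its third term, and it is attained by the second term fewer than $r$ times. At every other step $s_j=1/18$, so $\sum_js_j\ge99r/18$. Markov's inequality gives $\Pr[T_n<1]\le(36\log2)/99<0.26$.
\end{proofof}

It remains to construct the classifiers on $Z$.

\medskip
\begin{proofof}{Theorem~\ref{thm:main}}
By Lemma~\ref{lem:fair}, we only need to show that $F$ is $\gamma$-generic for $\gamma=1/(400\sqrt r)$. Fix a fair classifier $h$. Let $\varphi_j$ be the function that Lemma~\ref{lem:noise} provides for $q_{j-1}$ and $h$, and define the score
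\[
\xi_j=h(x_j)-p_j(h)-\varphi_j(\zeta_j)\in[-3,3].
\]
Under $p_j\otimes\pi_j$, the score $\xi_j$ has mean zero, and $\xi_jd_j$ has mean $p_j(hu_j)-p_j(hu_j)=0$. Therefore $\xi_j\psi_j(y)$ also has mean zero, for every $y$. So on input $y$, given $U$ and the earlier entries, the mean of $\xi_j$ is
\begin{equation}\label{eq:score}
\begin{cases}
h(y)-p_j(h)&\text{if step $j$ is the insertion,}\\
0&\text{if step $j$ is a plain or a tilted decoy.}
\end{cases}
\end{equation}

Let $\epsilon=1/(3\sqrt n)=1/(30\sqrt r)$. With $\mathrm i=\sqrt{-1}$, put
\[
\Lambda_0=1,\qquad\Lambda_j=\prod_{m\le j}(1+\mathrm i\epsilon\xi_m).
\]
For every list, $|\Lambda_j|\le(1+1/n)^{n/2}<1.65$. Since $\Lambda_n=1+\mathrm i\epsilon\sum_j\Lambda_{j-1}\xi_j$, equations~\eqref{eq:score} and~\eqref{eq:insert} give
\[
\ex_y[\operatorname{Im}\Lambda_n]
=\frac\epsilon2\sum_j\ex\big[a_j\,(\operatorname{Re}\Lambda_{j-1})\,(h(y)-p_j(h))\big]
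=\kappa\,\big(h(y)-\tfrac12\big)+\beta,
\]
where
\[
\kappa=\frac\epsilon2\sum_j\ex[a_j\operatorname{Re}\Lambda_{j-1}],\qquad
\beta=\frac\epsilon2\sum_j\ex\big[a_j\,(\operatorname{Re}\Lambda_{j-1})\,(\tfrac12-p_j(h))\big].
\]
Neither $\kappa$ nor $\beta$ depends on $y$. As $\sum_ja_j\le1$, we have $|\beta|\le1.65\,\epsilon/4<0.02$.

Under the reference process, $\Lambda_j$ is a martingale with mean $1$, and $a_j$ depends only on the first $j-1$ entries. Hence $\ex[a_j\Lambda_{j-1}]=\ex[a_j\Lambda_n]$. By Lemma~\ref{lem:time},
\[
\kappa=\frac\epsilon2\,\ex[T_n\operatorname{Re}\Lambda_n]
=\frac\epsilon2\Big(1-\ex[(1-T_n)\operatorname{Re}\Lambda_n]\Big)
\ge\frac\epsilon2\,(1-0.26\cdot1.65)>0.28\,\epsilon.
\]
In particular $\gamma/\kappa<0.27$. Define
\[
g=\frac12+\frac\gamma\kappa\,\big(\operatorname{Im}\Lambda_n-\beta\big).
\]
This is a function of the list alone. It takes values in $[0,1]$, because $0.27\cdot1.67<1/2$. For every $y\in X$ it satisfies $(Fg)(y)=\frac12+\gamma\,(h(y)-\frac12)$, as required.
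\end{proofof}

\section{Can any representation do better?}\label{sec:lower}

One might hope for a better guarantee when accuracy is needed only on the tasks that define the constraints, when these tasks are mutually compatible, or when a little unfairness is allowed. The next theorem shows that the loss persists even with all three concessions.

\begin{thm}\label{thm:lower}
For every $k\ge1$ there are $k$ tasks $P_1,\dots,P_k$ on a finite domain, with a common marginal, deterministic labeling rules $t_1,\dots,t_k$, and success rate $1/2$ in both groups, such that:
\begin{enumerate}
\item Every $t_j$, used as a classifier, is exactly EO fair for all $k$ tasks.
\item For every $\eta\ge0$, if all classifiers based on a representation $F$ have EO unfairness at most $\eta$ on all $k$ tasks, then
\[
\min_i\Adv_{P_i}(F)\le10\eta+\frac{400}{\sqrt k}.
\]
\end{enumerate}
There are also $k$ tasks with deterministic labeling rules, whose marginals may differ, that satisfy both statements with DP in place of EO.
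\end{thm}

We use a standard embedding of Euclidean space into $\ell_1$, in a version with balanced sign vectors. Its proof is in the appendix.

\begin{lem}\label{lem:embed}
Let $N\ge2$ be even and let $k\ge2500N$. There are vectors $\chi_1,\dots,\chi_k\in\{-1,1\}^N$, each orthogonal to the all-ones vector $\one$, such that for every $v\perp\one$,
\[
\frac{|v|}5\le\frac1k\sum_{i=1}^k|\ip{\chi_i}{v}|\le2|v|.
\]
\end{lem}

\begin{proofof}{Theorem~\ref{thm:lower}}
If $k\ge5000$, let $N=2\lfloor k/5000\rfloor\ge k/5000$ and take the vectors from Lemma~\ref{lem:embed}. If $k<5000$, take $N=2$ and every $\chi_i=(1,-1)$.

Let $X=\{A,D\}\times\{1,\dots,N\}$ with the uniform marginal, where the first coordinate is the group. Give the two groups opposite labels:
\[
t_i(A,m)=\frac{1+\chi_i(m)}2,\qquad t_i(D,m)=\frac{1-\chi_i(m)}2.
\]
All success rates are $1/2$. In both groups, the correlation between $t_i$ and $t_j$ is $\ip{\chi_i}{\chi_j}/N$. So $(t_i,t_j)$ has the same joint law in both groups, which proves statement 1.

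View a classifier $h$ as a pair of vectors $h_A,h_D\in[0,1]^N$. For task $i$, direct computation gives
\begin{equation}\label{eq:sumdiff}
\Adv_{P_i}(h)=\frac{\ip{\chi_i}{h_A-h_D}}N,\qquad
\frac{\Delta_1(h)-\Delta_0(h)}2=\frac{\ip{\chi_i}{h_A+h_D}}N.
\end{equation}
Thus accuracy depends on the difference of the two vectors, while fairness constrains their sum. We will use the fact that the sum of two nonnegative vectors dominates their difference.

Let $F$ satisfy the hypothesis of statement 2, and let $\lambda$ be the law of its output on a uniform input. For $G\in\{A,D\}$, let $f^G_z(m)\ge0$ be the density at $z$ of $F(G,m)$ relative to $\lambda$. Put
\[
v_z^+=f^A_z+f^D_z,\qquad v_z^-=f^A_z-f^D_z.
\]
With expectations taken over $z\sim\lambda$, we have $(Fg)_G=\ex[g(z)f^G_z]$ and $\ex f_z^G=\one$. So $\ip{\chi_i}{v_z^+}$ and $\ip{\chi_i}{v_z^-}$ have mean zero. Any integrable mean-zero function $V$ of $z$ satisfies $\sup_{0\le g\le1}\ex[gV]=\frac12\ex|V|$. Hence~\eqref{eq:sumdiff} gives
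\begin{equation}\label{eq:dual}
\Adv_{P_i}(F)=\frac{\ex|\ip{\chi_i}{v_z^-}|}{2N},\qquad
\ex|\ip{\chi_i}{v_z^+}|\le2N\eta.
\end{equation}

Suppose $k\ge5000$. By the definition of $\lambda$, the coordinates of $v_z^+$ sum to $2N$ almost surely, so $v_z^+-2\cdot\one$ is orthogonal to $\one$. The lower bound in Lemma~\ref{lem:embed} and~\eqref{eq:dual} give $\ex|v_z^+-2\cdot\one|\le10N\eta$. Since densities are nonnegative,
\[
\ex|v_z^-|\le\ex|v_z^+|\le2\sqrt N+10N\eta.
\]
The upper bound in Lemma~\ref{lem:embed} holds for every vector, because each $\chi_i$ is orthogonal to $\one$. Therefore
\begin{equation}\label{eq:avg}
\frac1k\sum_i\Adv_{P_i}(F)\le\frac{\ex|v_z^-|}{N}\le10\eta+\frac2{\sqrt N}\le10\eta+\frac{150}{\sqrt k}.
\end{equation}
For $k<5000$ the last expression exceeds $1$, so it bounds the average advantage in that case too. This proves statement 2.

For DP, suppose $k\ge3$ and start from the construction with $k'=\lfloor k/3\rfloor\ge k/5$ tasks. For each $i\le k'$ and $l\in\{0,1\}$, add a task with labeling rule $t_i$ whose marginal is uniform on $t_i^{-1}(l)$. Repeat tasks as needed to reach $k$. The DP unfairness of $h$ on an added task is the quantity $|\Delta_l(h)|$ of task $i$. Each $t_j$ is therefore DP fair on the added tasks, and it is DP fair on the original ones because its success rates are equal. Moreover, DP unfairness at most $\eta$ on the added tasks implies EO unfairness at most $\eta$ on the original ones. So~\eqref{eq:avg} applies with $k'$ in place of $k$, and $150/\sqrt{k'}\le400/\sqrt k$. For $k<3$ the original tasks suffice, since the bound exceeds $1$.
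\end{proofof}

For exact fairness there is an explicit example with a better constant. Let $N\ge2$ be a power of two, let $k=N-1$, and take the $\chi_i$ to be the non-constant rows of a Walsh--Hadamard matrix. When $\eta=0$, equation~\eqref{eq:dual} forces $v_z^+=2\cdot\one$, so $|v_z^-|\le2\sqrt N$. Orthogonality gives $\frac1k\sum_i|\ip{\chi_i}{v}|\le\sqrt{N/k}\,|v|$, and hence $\min_i\Adv_{P_i}(F)\le1/\sqrt k$.

We can now state the full trade-off. Fix either DP or EO. Let $\gamma^*(r,\eta)$ be the supremum of those $\gamma\in[0,1]$ for which every family of tasks of rank at most $r$, with tolerance $\eta$ on each task, has an adversarially fair $\gamma$-generic representation.

\begin{cor}[The square-root law]\label{cor:law}
For both DP and EO, for all $r\ge1$ and $\eta\in[0,1]$,
\[
\max\Big\{\eta,\ \frac1{400\sqrt r}\Big\}\ \le\ \gamma^*(r,\eta)\ \le\ 10\eta+\frac{700}{\sqrt r}.
\]
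\end{cor}

\begin{proofof}{Corollary~\ref{cor:law}}
Consider the representation that reveals its input with probability $\eta$ and otherwise outputs a blank symbol. Unfairness never exceeds $1$, so every classifier on this representation has unfairness at most $\eta$. Tossing a coin on the blank symbol shows that it is $\eta$-generic. The other lower bound is Theorem~\ref{thm:main}; for rank zero, the identity representation suffices.

The upper bound is trivial for $r=1$. For $r\ge2$, apply Theorem~\ref{thm:lower} with $k=\lfloor r/2\rfloor\ge r/3$. These tasks have rank at most $r$. Each $t_i$ is fair and has advantage $1$ on $P_i$, so a $\gamma$-generic representation has advantage at least $\gamma$ on every $P_i$. Thus $\gamma\le10\eta+400\sqrt{3/r}$.
\end{proofof}

In particular, once $r$ exceeds $1/\eta^2$, randomly withholding the data is optimal up to a constant factor in the worst case. When $r$ is much smaller, Theorem~\ref{thm:main} improves on it by a factor of order $1/(\eta\sqrt r)$.

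\section{Consequences for individual tasks}\label{sec:cons}

The rank describes the constraints as a whole. Under exact fairness we can also say how well each particular task can be served. Define
\[
\operatorname{dist}(P,W)=\min_{\nu\in W}\|\sigma_P-\nu\|,
\]
where $\|\cdot\|$ is the total variation norm of a signed measure.

\begin{cor}\label{cor:dist}
Fix an exact specification of finite rank $r\ge1$. Every adversarially fair representation $F'$ satisfies $\Adv_P(F')\le\operatorname{dist}(P,W)$ for every task $P$. The representation $F$ of Theorem~\ref{thm:main} satisfies
\[
\Adv_P(F)\ge\frac{\operatorname{dist}(P,W)}{400\sqrt r}\qquad\text{for every task }P.
\]
\end{cor}

\begin{proofof}{Corollary~\ref{cor:dist}}
As $h$ ranges over the fair classifiers, $2h-1$ ranges over the functions with values in $[-1,1]$ that annihilate $W$. By the Hahn--Banach theorem in $L^1(\mu+|\sigma_P|)$, the maximum of $\sigma_P(2h-1)$ over these functions is $\operatorname{dist}(P,W)$. The first claim follows because every $F'g$ is fair, and the second follows from Theorem~\ref{thm:main}.
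\end{proofof}

This guarantee is non-trivial even in cases where~\cite{lechner} rules out perfect accuracy. Take two tasks with a common marginal and deterministic labeling rules $t_1,t_2$, each with unequal success rates. Assume that all eight combinations of group, $t_1$ and $t_2$ have positive probability, and require exact EO for both tasks. Suppose that
\[
\sigma_{P_1}=\sum_{l\in\{0,1\}}\big(\alpha_l\Delta_l^{(1)}+\beta_l\Delta_l^{(2)}\big),
\]
where superscripts indicate the task. The density of the left side relative to the marginal is $2t_1-1$, which does not depend on $t_2$. So in each group $G$, the ratio $\beta_l/\Pr[G,\,t_2=l]$ is the same for both values of $l$. Since $t_2$ has unequal success rates, this forces $\beta_0=\beta_1=0$. Then group $A$ requires $\alpha_1>0$ and group $D$ requires $\alpha_1<0$, a contradiction. Hence $\operatorname{dist}(P_1,W)>0$, and by symmetry $\operatorname{dist}(P_2,W)>0$.

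Corollary~\ref{cor:dist} also applies to perfect privacy. If a secret with $m$ values is jointly distributed with $x$, then independence from that secret is an exact specification of rank at most $m-1$. The secret need not be a function of $x$, and the representation does not observe it.

Finally, the representations in~\cite{lechner} are deterministic. For atomless distributions, our guarantee carries over to that model for any finite list of tasks, with no dependence on the length of the list.

\begin{cor}\label{cor:det}
Fix a specification of finite rank $r\ge1$ whose measures are atomless. Let $P_1,\dots,P_m$ be tasks with atomless marginals, and let $h_1,\dots,h_m$ be fair classifiers. There is a deterministic, adversarially fair representation $F':X\to\{0,1\}^m$ whose $i$th coordinate has advantage $\Adv_{P_i}(h_i)/(400\sqrt r)$ on $P_i$, for every $i$.
\end{cor}

\begin{proofof}{Corollary~\ref{cor:det}}
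Take $F$ from Theorem~\ref{thm:main}, and let $g_i$ be the classifier that simulates $h_i$. Apply $F$ and then draw one prediction from each $g_i$. The result is an adversarially fair kernel from $X$ to $\{0,1\}^m$ with the stated advantages.

We use the purification theorem of Dvoretzky, Wald and Wolfowitz~\cite{dww}. Given a kernel into a finite set and finitely many finite atomless signed measures, it provides a deterministic map under which each of these measures has the same image as under the kernel. Apply it to $\sigma_{P_1},\dots,\sigma_{P_m}$ and to a basis of $W$ chosen from the specification. The images of these measures determine both the advantages and the fairness of every classifier.
\end{proofof}

\section{Conclusion}\label{sec:conc}

One representation can enforce any finite-rank family of linear fairness constraints against all agents, while keeping a fraction of the advantage of every fair classifier on every task. For DP and EO with rank $r$ and tolerance $\eta$, the best fraction that can be promised is $\Theta(\eta+1/\sqrt r)$. Adding tasks on which accuracy is wanted does not weaken this guarantee. Adding independent constraints does, even when each task has a perfect classifier that satisfies all of them.

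The result has a definite scope. The designer must know the measures that define the constraints. Fairness concerns decisions made from one release of the representation. Advantage is measured against a coin toss, so on a very imbalanced task the guarantee need not beat the majority label. It would be useful to know what survives when the constraints are available only through samples, and which structured families of tasks allow a constant fraction despite having large rank.

\begin{thebibliography}{99}

\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem{reductions} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford and H.~Wallach. A reductions approach to fair classification. In \emph{ICML}, 2018.

\bibitem{agarwaldeshpande} S.~Agarwal and A.~Deshpande. On the power of randomization in fair classification and representation. In \emph{FAccT}, 2022. arXiv:2406.03142.

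\bibitem{bluhm} A.~Bluhm, A.~Jen\v{c}ov\'a and I.~Nechita. Incompatibility in general probabilistic theories, generalized spectrahedra, and tensor norms. \emph{Communications in Mathematical Physics}, 2022. arXiv:2011.06497.

\bibitem{cohenpeng} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem{creager} E.~Creager, D.~Madras, J.-H. Jacobsen, M.~Weis, K.~Swersky, T.~Pitassi and R.~Zemel. Flexibly fair representation learning by disentanglement. In \emph{ICML}, 2019.

\bibitem{deville} J.-C. Deville and Y.~Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika}, 91, 2004.

\bibitem{dww} A.~Dvoretzky, A.~Wald and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific Journal of Mathematics}, 1, 1951.

\bibitem{flm} T.~Figiel, J.~Lindenstrauss and V.~Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Mathematica}, 139, 1977.

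\bibitem{garling} D.~J.~H. Garling and Y.~Gordon. Relations between some constants associated with finite dimensional Banach spaces. \emph{Israel Journal of Mathematics}, 9, 1971.

\bibitem{hardt} M.~Hardt, E.~Price and N.~Srebro. Equality of opportunity in supervised learning. In \emph{NeurIPS}, 2016.

\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, 1948.

\bibitem{kadec} M.~I. Kadec and M.~G. Snobar. Some functionals over a compact Minkowski space. \emph{Mathematical Notes}, 10, 1971.

\bibitem{kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Mathematics of the USSR-Izvestiya}, 11, 1977.

\bibitem{lechner2} T.~Lechner and S.~Ben-David. Inherent limitations of multi-task fair representations. In \emph{CoLLAs}, PMLR 199:583--603, 2022.

\bibitem{lechner} T.~Lechner, S.~Ben-David, S.~Agarwal and N.~Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.

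\bibitem{ledoux} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.

\bibitem{madras} D.~Madras, E.~Creager, T.~Pitassi and R.~Zemel. Learning adversarially fair and transferable representations. In \emph{ICML}, 2018.

\bibitem{mcleish} D.~L. McLeish. Dependent central limit theorems and invariance principles. \emph{Annals of Probability}, 2, 1974.

\bibitem{mcnamara} D.~McNamara, C.~S. Ong and R.~C. Williamson. Costs and benefits of fair representation learning. In \emph{AIES}, 2019.

\bibitem{salem} R.~Salem and A.~Zygmund. On lacunary trigonometric series. \emph{Proceedings of the National Academy of Sciences}, 33, 1947.

\bibitem{shen} X.~Shen, Y.~Wong and M.~Kankanhalli. Fair representation: guaranteeing approximate multiple group fairness for unknown tasks. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 45(1):525--538, 2023.

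\bibitem{smola} D.~M. Smola and A.~Smola. The Pok\'emon theorem: fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.

\bibitem{stadler} T.~Stadler, B.~Kulynych, M.~Gastpar, N.~Papernot and C.~Troncoso. The fundamental limits of least-privilege learning. In \emph{ICML}, 2024.

\bibitem{strack} P.~Strack and K.~H. Yang. Privacy-preserving signals. \emph{Econometrica}, 92(6):1907--1938, 2024.

\bibitem{zemel} R.~Zemel, Y.~Wu, K.~Swersky, T.~Pitassi and C.~Dwork. Learning fair representations. In \emph{ICML}, 2013.

\bibitem{zhang} Z.~Zhang. Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562, 2026.

\bibitem{zhao} H.~Zhao and G.~J. Gordon. Inherent tradeoffs in learning fair representations. \emph{Journal of Machine Learning Research}, 23, 2022.

\end{thebibliography}

\newpage
\section*{Appendix}

\subsection*{Proofs}

We use the following standard moment bounds. H\"older's inequality gives
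\begin{equation}\label{eq:holder}
\ex|V|\ge\frac{(\ex V^2)^{3/2}}{(\ex V^4)^{1/2}}
\end{equation}
for every bounded random variable $V$ that is not almost surely zero. If $V$ is a linear combination of independent uniform signs, then $\ex V^4\le3(\ex V^2)^2$, and so $\ex|V|\ge(\ex V^2/3)^{1/2}$.

\medskip
\begin{proofof}{Lemma~\ref{lem:noise}}
Put $S'=BSB/L^2$ and $M=p(uu^\top)$. The matrix $M$ has trace $1$, and it is positive definite because $\mu$ is spanning. Write $M^{-1/2}S'M^{-1/2}=\sum_i\lambda_io_io_i^\top$ in an orthonormal basis $(o_i)$, and define
\[
R=M^{1/2}\Big(\sum_i\min\{\lambda_i,1\}\,o_io_i^\top\Big)M^{1/2}.
\]
Then $0\preceq R\preceq S'$ and $R\preceq M$. Write $R=\sum_i\rho_ie_ie_i^\top$ in an orthonormal basis $(e_i)$. Let $\pi$ be the law of $\zeta=\sum_i\varepsilon_i\sqrt{\rho_i}\,e_i$, where the $\varepsilon_i$ are independent uniform signs. This law is symmetric, and $|\zeta|^2=\tr R\le1$. Also $\ex\,\zeta\zeta^\top=R\preceq S'$, which proves part 1.

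Let $h$ be fair, and put $b=p(hu)$. For every $\theta\in\R^r$ we have the two bounds
\[
|\ip\theta b|\le(\theta^\top S'\theta)^{1/2},\qquad
|\ip\theta b|=\big|p\big((h-\tfrac12)\ip\theta u\big)\big|\le\tfrac12(\theta^\top M\theta)^{1/2}.
\]
The first follows from~\eqref{eq:john1} and~\eqref{eq:decoy}, and the second uses $p(u)=0$.

Split $\theta=\theta_1+\theta_2$, where $M^{1/2}\theta_1$ lies in the span of the $o_i$ with $\lambda_i\le1$, and $M^{1/2}\theta_2$ lies in the span of the others. Then $\theta^\top R\theta=\theta_1^\top S'\theta_1+\theta_2^\top M\theta_2$. Apply the first bound to $\theta_1$ and the second to $\theta_2$. By Cauchy--Schwarz and the moment bound above,
\[
\ip\theta b\le\sqrt{5/4}\,(\theta^\top R\theta)^{1/2}\le\sqrt{15/4}\;\ex|\ip\theta\zeta|\le2\,\ex|\ip\theta\zeta|.
\]
The right side is the support function of the compact convex set $\{\ex[\varphi(\zeta)\zeta]:|\varphi|\le2\}$. So $b$ belongs to this set. Replacing $\varphi$ by its odd part preserves both $\ex[\varphi(\zeta)\zeta]$ and the bound $|\varphi|\le2$, and makes $\ex\,\varphi(\zeta)=0$. This proves part 2.
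\end{proofof}

When $X$ is infinite, the construction in Section~\ref{sec:main} needs these objects to depend measurably on the earlier entries of the list. The matrix $B$ does, since it is the unique minimizer of an objective that is continuous in the matrix and measurable in the entries. Orthonormal eigenbases of symmetric matrices admit Borel selections. For $\varphi$, take the unique solution of least $L^2(\pi)$ norm, extended by zero outside the support of $\pi$.

\medskip
\begin{proofof}{Lemma~\ref{lem:embed}}
Let $\chi$ be uniform among the sign vectors orthogonal to $\one$, and let $v\perp\one$ be a unit vector. Distinct coordinates of $\chi$ have correlation $-1/(N-1)$, so
\[
\ex\ip\chi v^2=\frac N{N-1}\in[1,2].
\]
We can generate $\chi$ by choosing a uniform perfect matching of the coordinates and giving each matched pair opposite signs, independently at random. Given the matching, $\ip\chi v$ is a linear combination of independent signs whose squared coefficients sum to at most $2$. Hence $\ex\ip\chi v^4\le12$. By~\eqref{eq:holder},
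\[
0.28<\frac1{\sqrt{12}}\le\ex|\ip\chi v|\le\sqrt2.
\]

Let $\chi_1,\dots,\chi_k$ be independent copies of $\chi$, and let $\varepsilon_1,\dots,\varepsilon_k$ be independent uniform signs. The symmetrization inequality and the contraction inequality for the map $s\mapsto|s|$ each cost a factor $2$~\cite[Lemma~6.3 and Theorem~4.12]{ledoux}. They give
\[
\ex\sup_{v\perp\one,\ |v|=1}\Big|\frac1k\sum_i|\ip{\chi_i}v|-\ex|\ip\chi v|\Big|
\le\frac4k\,\ex\Big|\sum_i\varepsilon_i\chi_i\Big|
\le4\sqrt{\frac Nk}\le0.08.
\]
Fix a realization for which the supremum is at most $0.08$. For this realization, $\frac1k\sum_i|\ip{\chi_i}v|$ lies in $[1/5,2]$ for every unit vector $v\perp\one$.
\end{proofof}

\end{document}
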